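# Why the Square Root? Bayes-Optimal Stochastic Gradient Methods on High-Dimensional Squared Exponential Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad and Adam divide by the square root of a gradient covariance, whereas a greedy Bayesian step divides by the covariance itself. We show that the square root is the Bayesian answer once the whole training run is taken into account. The cost is a Gaussian random function on $\mathbb R^d$ with squared exponential covariance. Its gradients are observed with independent Gaussian noise of known covariance $\Sigma/d$, where the spectrum of $\Sigma$ is bounded above and away from zero. The dimension is at least a fixed power of the number of steps $n$. We prove that the smallest expected cumulative cost of any algorithm, measured from the lowest reachable cost level, is
$$(1+o(1))\,\sqrt{8n}\;\frac{\operatorname{tr}\Sigma^{1/2}}{d}.$$
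It is attained by a method whose main phase applies AdaGrad's step size and preconditioner to the unpredictable part of the gradient. Along every asymptotically optimal algorithm, the accumulated Bayesian weight on fresh gradients is asymptotically proportional to $\Sigma^{-1/2}$. Methods that combine gradients with scalar coefficients of size at most $n$ cannot do better than the same formula with $(\operatorname{tr}\Sigma/d)^{1/2}$ in place of $\operatorname{tr}\Sigma^{1/2}/d$.

## 1 Introduction

A prior over cost functions turns the design of an optimizer into a decision problem. Benning and Döring [1] solved this problem for a single step on an isotropic Gaussian random function. The solution, Random Function Descent (RFD), is gradient descent with a schedule resembling warmup and gradient clipping, and it has a mini-batch version, S-RFD.

One heuristic resisted their approach. For anisotropic models, the one-step solution preconditions with the inverse of the gradient covariance, while AdaGrad [3] and Adam [4] use the inverse *square root*. The discrepancy is left open in [1, Sec. E.1]. Behind it lies a larger question: what is the best way to use $n$ noisy gradients of a high-dimensional random function? We answer this question for the squared exponential covariance and the cumulative cost, and the answer contains the square root.

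The square root has been justified in several ways. In online convex optimization it minimizes a regret bound [3], and diagonal rescaling is minimax rate optimal for suitable constraint sets [5]. It also equalizes noise near saddle points [6]. Arguments from variance adaptation do not produce it [7]. Closest to our explanation is Aitchison [8], who obtains it from the steady state of a Kalman filter under postulated Ornstein–Uhlenbeck dynamics. A related normative model appears in [9]. The same classical steady-state calculation occurs below. Here, however, the prior is on a fixed non-convex function, the dynamics are chosen by the algorithm, and the comparison class consists of all algorithms.

For exact gradients, much is known from spin glass theory. Algorithms with orthogonal increments [10, 11, 12] reach a threshold that Lipschitz algorithms cannot pass [13], and gradient span algorithms have deterministic limiting cost curves [2]. We borrow the orthogonal increments from this literature, as well as the use of Gaussian conditioning [2, 17]. These works do not determine the price of gradient noise. In Bayesian optimization with noisy function values, the information gain yields upper bounds on regret [14], and nearly matching bounds of order $\sqrt n$ are known in one dimension [15]. We use the information gain for a lower bound with the exact constant.

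**Our contributions and outline.** Theorem 3.1 is the main result. It identifies the **optimal regret**, including its constant. Theorem 4.1 establishes the **necessity** of the square root.

- **Sec. 2** fixes the model, which is assumed in all results.
- **Sec. 3** states the optimal regret and explains its form.
- **Sec. 4** shows that optimality forces the square root, bounds scalar step size methods from below, and treats anisotropic costs.
- **Sec. 5** gives the optimal algorithm, and a simpler one that needs no horizon and loses a factor $3/2$.
- **Sec. 6** lists the limitations.

All proofs are in the appendix.

## 2 A distribution over sample losses

Let $\mathbf J$ be a centered Gaussian random function on $\mathbb R^d$ with
$$\operatorname{Cov}(\mathbf J(x),\mathbf J(y))=\tfrac1dK(x,y),\qquad K(x,y)=e^{-\|x-y\|^2/2}.$$
The factor $1/d$ keeps gradient norms of order one [2]. Other means, variances and length scales follow by rescaling.

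**Definition 2.1 (Algorithm).** In step $k=1,\dots,n$, an algorithm chooses $w_k\in\mathbb R^d$ and observes
$$\ell_k=\mathbf J(w_k)+\mathcal N(0,\tau^2/d),\qquad g_k=\nabla\mathbf J(w_k)+\mathcal N(0,\Sigma/d),$$
with fresh independent noise. The point $w_k$ is an arbitrary $\mathcal F_{k-1}$-measurable vector, where $\mathcal F_k$ is generated by the first $k$ observations and an independent random seed.

This is one-pass training in the mini-batch model of [1, Sec. 6], with sample errors that have a geometric anisotropy.

**Standing assumptions.** Fix $\tau>0$ and $0<\sigma_-\le\sigma_+$. The matrix $\Sigma$ is known and has spectrum in $[\sigma_-^2,\sigma_+^2]$. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\tau,\sigma_\pm$. We assume $n\ge n_0(\tau,\sigma_\pm)$ and $d\ge n^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Let $\mu$ be the empirical distribution of the eigenvalues of $\Sigma^{1/2}$. For a function $f$ on its support, write $f[\Sigma]=f(\Sigma^{1/2})$ and $\bar f=\int f\,d\mu$. The norm and inner product of $L^2(\mu)$ carry the index $\mu$. Set
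$$s_1=\frac{\operatorname{tr}\Sigma^{1/2}}d,\qquad s_2=\Big(\frac{\operatorname{tr}\Sigma}{d}\Big)^{1/2}\ge s_1 .$$

**Definition 2.2 (Regret).** The regret of an algorithm is
$$R_n=\sum_{k=1}^n\big(\mathbb E\,\mathbf J(w_k)+2\big).$$

The function $\mathbf J$ is unbounded below, but Theorem 3.1 shows that $-2$ is the lowest reachable level in our regime. It is the limit as $p\to\infty$ of the threshold $-2\sqrt{(p-1)/p}$ of pure spherical spin glasses [10, 13]. Since $\mathbb E\ell_k=\mathbb E\mathbf J(w_k)$, the regret is the area between the expected training curve and this level.

**Definition 2.3 (Innovation and gain).** Let $m_k(w)=\mathbb E[\mathbf J(w)\mid\mathcal F_k]$ and $\hat g_k=\nabla m_{k-1}(w_k)$. We call $g_k-\hat g_k$ the *innovation*. The *gain* is the matrix
$$H_k=\mathbb I-\Sigma\,\big(d\operatorname{Cov}(g_k\mid\mathcal F_{k-1})\big)^{-1}.$$
It satisfies $\mathbb E[\nabla\mathbf J(w_k)\mid\mathcal F_{k-1},g_k]=\hat g_k+H_k(g_k-\hat g_k)$.

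The function $m_k$ is the stochastic Taylor approximation of [1] with full memory. After one observation,
$$m_1(w_1-v)=e^{-\|v\|^2/2}\Big(\frac{\ell_1}{1+\tau^2}-\langle v,(\mathbb I+\Sigma)^{-1}g_1\rangle\Big).$$
The greedy, forgetful step therefore uses the preconditioner $H_1=(\mathbb I+\Sigma)^{-1}$, which has no square root.

## 3 The optimal regret

**Theorem 3.1 (Optimal regret).** Under the standing assumptions:

(a) Every algorithm satisfies $\mathbb E\mathbf J(w_k)\ge-2-C/n$ for all $k\le n$, and
$$R_n\ge s_1\sqrt{8n}-Cn^{1/4}.$$

(b) The algorithm of Definition 5.4 satisfies
$$R_n\le s_1\sqrt{8n}\,\big(1+C/\log n\big).$$

Part (a) puts no restriction on step sizes, memory, continuity or computation.

The proof rests on a scalar problem. In high dimension, a gradient coordinate with noise level $\sigma$ behaves like the following regression model.

**Definition 3.2 (Scalar model).** Let $x_1,\dots,x_n$ be points of a Hilbert space, and let $\mathbf G$ be a centered Gaussian function on that space with covariance $K$. Put $Y_k=\mathbf G(x_k)+\sigma\zeta_k$, with independent standard normal $\zeta_k$. Let
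$$z_j=\sum_{l\le j}T_{jl}Y_l$$
be the Gram–Schmidt orthonormalization of the $Y_j$. Write $\Pi_kX=X-\mathbb E[X\mid Y_1,\dots,Y_{k-1}]$ and define
$$P_k=\operatorname{Var}(\Pi_k\mathbf G(x_k)),\qquad b_j(x)=\mathbb E[\mathbf G(x)z_j],\qquad I=\sum_{k\le n}\log(1+P_k/\sigma^2).$$
All of these are functions of $\sigma$. The number $I/2$ is the information gain of [14].

**Remark 3.3 (Where the constant comes from).** Lemma B.2 bounds the excess cost of step $k$ below by the $\mu$-average of two terms.

- The first is $P_k/2$, the price of evaluating at a point where the gradient is uncertain. These terms sum to at least $\sigma^2I/2$.
- The second is the price of having too little information. It is at least roughly $4/I$ in every step.

Each noise level thus contributes, to leading order, at least
$$\frac{\sigma^2I}2+\frac{4n}I\ \ge\ \sigma\sqrt{8n}.$$
Equality requires $I=\sqrt{8n}/\sigma$. The factor $1/\sigma$ is the square root preconditioner.

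## 4 Relation to adaptive step sizes

The first part of the next theorem concerns every algorithm. The second concerns algorithms that apply an approximately fixed preconditioner to the innovations, with any schedule and momentum.

**Theorem 4.1 (The square root is necessary).** Let $n^{-1/4}\le\varepsilon\le1$, and suppose an algorithm has $R_n\le(1+\varepsilon)s_1\sqrt{8n}$.

(a) In trace norm,
$$\frac1d\,\mathbb E\,\Big\|\frac1{\sqrt{8n}}\sum_{k=1}^nH_k-\Sigma^{-1/2}\Big\|_{\rm tr}\le C\sqrt\varepsilon .$$

(b) Suppose in addition that
$$w_k=\sum_{j<k}h_{kj}\,f_j[\Sigma]\,(g_j-\hat g_j),$$
with $\mathcal F_{k-1}$-measurable scalars $|h_{kj}|\le n$ and $\mathcal F_{j-1}$-measurable functions $f_j$. Assume that the $f_j$ and a deterministic function $f$ take values in $[1/L,L]$, and that $\mathbb E\max_j\|f_j-f\|_\infty\le\varepsilon$. Then
$$\int\Big|\frac{\sigma^2f(\sigma)^2}{\|\sigma f\|_\mu^2}-1\Big|\,d\mu\le C_L\sqrt\varepsilon .$$

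The optimal algorithm belongs to the class in (b), with $f(\sigma)=1/\sigma$ and $\varepsilon=O(1/\log n)$. Up to a scalar factor and errors vanishing in $L^1(\mu)$, it follows that $\Sigma^{-1/2}$ is the only asymptotically optimal preconditioner in this class.

Tuning scalar step sizes cannot replace it.

**Theorem 4.2 (The price of scalar step sizes).** If $w_k=\sum_{j<k}h_{kj}g_j$ with $\mathcal F_{k-1}$-measurable scalars $|h_{kj}|\le n$, then
$$R_n\ge s_2\sqrt{8n}-Cn^{1/4}.$$

Subject to the coefficient bound, this covers SGD with momentum, clipping, warmup and adaptive scalar learning rates. To reach a given small value of $R_n/n$, such methods asymptotically need at least $(s_2/s_1)^2$ times as many samples as the optimum. This factor can be arbitrarily large. If a fraction $\theta$ of the noise levels equals $1/\theta$ and the rest equal $1$, it is at least $1/(4\theta)$.

**Extension 4.3 (Geometric anisotropy).** Let the cost have covariance $d^{-1}\exp(-\frac12(x-y)^TA(x-y))$ with $A$ positive definite, and let the gradient noise have covariance $N/d$. The substitution $w\mapsto A^{1/2}w$ gives the model of Section 2 with $\Sigma=A^{-1/2}NA^{-1/2}$. If this matrix satisfies the standing assumptions, all results apply in the new coordinates.

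In the original coordinates, the greedy preconditioner is $(A+N)^{-1}$. The optimal one is
$$A^{-1/2}\Sigma^{-1/2}A^{-1/2}=(A\,\#\,N)^{-1},$$
where $\#$ is the matrix geometric mean.

A single step thus uses the **arithmetic mean** of the signal and noise covariances, and a long run uses their **geometric mean**. For $N\propto A$, both give the full inverse found in [1]. For $A\propto\mathbb I$, the geometric mean gives AdaGrad's $N^{-1/2}$.

## 5 The optimal step size schedule

Apply the scalar model to the points $w_1,w_2,\dots$ chosen by an algorithm, and define the *whitened innovations*
$$\xi_j=(\sigma^2+P_j)^{-1/2}[\Sigma]\,(g_j-\hat g_j).\tag{1}$$
Our algorithms combine them with coefficients computed in advance.

**Definition 5.1 (Design).** A design is a deterministic sequence of points $x_k=(x_k^{(j)})_j$ in $\bigoplus_jL^2(\mu)$, with $x_k^{(j)}=0$ for $j\ge k$ and $|x_k^{(j)}|\le n$. Its algorithm is
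$$w_k=-\sum_{j<k}x_k^{(j)}[\Sigma]\,\xi_j.$$
Using the scalar model at the design points, put
$$\mathcal E(x)=2-\sum_j\langle x^{(j)},b_j(x)\rangle_\mu.$$

**Lemma 5.2 (Cost of a design).** The algorithm of a design satisfies $\mathbb E\mathbf J(w_k)+2=\mathcal E(x_k)+O(1/n)$.

The simplest design already has the optimal order.

**Proposition 5.3 (AdaGrad on innovations).** The algorithm $w_1=0$, $w_{k+1}=w_k-\sqrt{2/k}\;\xi_k$ satisfies, for all $k\le n$,
$$\mathbb E\mathbf J(w_k)+2=\frac{3s_1}{\sqrt{2k}}+O\Big(\frac{\log(k+1)}k\Big).$$
Its regret is therefore $\frac32+o(1)$ times the optimum.

To remove the factor $3/2$, we separate a base path from the evaluation points. Given steps $a_k\in L^2(\mu)$, write
$$p_k=(a_1,\dots,a_{k-1},0,\dots),\qquad \alpha_k=\|a_k\|_\mu,$$
$$Q_k=\operatorname{Var}(\Pi_k\mathbf G(p_k)),\qquad b_k=b_k(p_k),\qquad q_k=\bar Q_k/s_1 .$$

**Definition 5.4 (Optimal design).** Let $\lambda=\log n$, $n_1=\lceil n^{1/4}\rceil$ and $q_*=\sqrt{2/n}$. The design has four consecutive phases.

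1. *Warmup*, for $k\le3n_1$. Set $x_k=p_k$. Take $a_k=0$ for $k\le n_1$, and $a_k=n^{-1/8}$ afterwards.
2. *Descent*, while $q_k>q_*$. Use (2) with $\gamma=1/4$.
3. *Cooldown*, while $q_k>q_*/\lambda$. Use (2) with $\gamma=\lambda^2$.
4. *Rest*. Set $x_k=p_k$ and $a_k=0$.

Steps in phases 2 and 3 are called *active*. With $W_k=\lceil\lambda^7/q_k\rceil$, they are given by
$$x_k=\lambda p_k-\frac{\lambda-1}{W_k}\sum_{l=k-W_k}^{k-1}p_l,\qquad a_k=\Big(1+\frac{1-\gamma}2\bar Q_k\Big)b_k.\tag{2}$$

The first rule evaluates the gradient beyond the base point, in the direction of recent movement. The use of a fast and a slow sequence is reminiscent of Lookahead [16]. The second rule moves the base point along the Bayesian revision of its gradient.

The proof shows that, in the descent phase with $k\ge n^{1/3}$, the resulting base step is with high probability
$$-\sqrt{2/k}\;\big(\mathbb I+O(1/\log n)\big)\,\Sigma^{-1/2}(g_k-\hat g_k).$$
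This is the AdaGrad step for an accumulated covariance $k\Sigma$.

## 6 Limitations and extensions

1. We treat only the *squared exponential* covariance, with or without geometric anisotropy. The proofs use its product structure.
2. The noise is Gaussian with *known, constant* covariance. We explain the form of the preconditioner, but do not prove that Adam or AdaGrad as implemented is optimal.
3. The criterion is *cumulative* cost. We do not determine the best cost of the last iterate alone.
4. The results are asymptotic. The constants $n_0$ and $C_0$ are not optimized, and we report no experiments.
5. The prediction $\hat g_k$ uses the full history. For diagonal $\Sigma$, the decomposition in Lemma A.1 and the Woodbury identity give running time $d\cdot\operatorname{poly}(n)$, rather than the $O(nd)$ of RFD.

## 7 Conclusion

For high-dimensional squared exponential costs, the noisy $n$-step decision problem behind RFD has an explicit asymptotic solution. Its value is $\sqrt{8n}\operatorname{tr}\Sigma^{1/2}/d$, and attaining that value forces the square root. The discrepancy with the greedy preconditioner is explained by the horizon. The natural next questions concern other covariance models and the online estimation of $\Sigma$.

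---

# Appendix

## A The posterior in high dimension

We first record three facts about the scalar model.

First, $T^{-1}$ is the Cholesky factor of $(K(x_k,x_l))_{k,l}+\sigma^2\mathbb I$. Its entries below the diagonal are $b_j(x_k)$. Moreover, $\|T\|\le1/\sigma$ and
$$T_{jj}=(\sigma^2+P_j)^{-1/2},\qquad b_j(x)=\sum_{l\le j}T_{jl}K(x,x_l),\qquad 1-P_k=\sum_{j<k}b_j(x_k)^2 .$$

Second, if $v$ is orthogonal to $x,x_1,\dots,x_j$, then
$$b_j(x+v)=e^{-\|v\|^2/2}\,b_j(x).\tag{3}$$

Third, on $n\times n$ matrices with spectrum in $[c,Cn]$, the Cholesky factor and its inverse have Lipschitz constants polynomial in $n$. Indeed, this set is convex. The derivative of the factor $L$ in direction $X$ is $L$ times the lower triangular part of $L^{-1}XL^{-T}$, with the diagonal halved.

Call a random variable *moderate* if every $L^p$ norm is at most $C_pn^a$, and *negligible* if every $L^p$ norm is at most $C_pn^ad^{-b}$. Here $a,b>0$ are absolute. Write $X\approx Y$ if $\|X-Y\|$ is negligible. Negligibility is preserved by square roots, by sums of polynomially many terms, and by moderate factors. We choose $C_0$ so that the finitely many kinds of negligible error below have expectation $O(1/n)$.

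For an arbitrary algorithm, apply the scalar model to $w_1,\dots,w_n$. Then $T_{jl}$ is $\mathcal F_{j-1}$-measurable. With $\xi_j$ from (1), put $\xi_{jl}=T_{jl}[\Sigma]\xi_j$.

**Lemma A.1 (Posterior mean).**

(i) For every $k$ there are $\beta_l\approx0$ and $u_l\approx\sum_{j=l}^k\xi_{jl}$ such that
$$m_k(w)=\sum_{l\le k}K(w,w_l)\big(\beta_l+\langle w-w_l,u_l\rangle\big)\qquad\text{for all }w.$$

(ii) Let $v$ be a vector and $M$ a matrix, both $\mathcal F_{j-1}$-measurable with moderate norms. Then $\langle v,\xi_j\rangle\approx0$ and $\langle\xi_j,M\xi_j\rangle\approx\operatorname{tr}M/d$. If $\operatorname{rank}M\le3n^2$, then $M\xi_j\approx0$.

*Proof.* The noise has a density, and the rule for choosing points does not enter the likelihood. By Bayes' formula, we may therefore condition as if the points were deterministic.

Let $\Gamma_k/d$ be the covariance matrix of the first $k$ observations at these points. Gaussian conditioning gives the formula in (i), where $(\beta_l,u_l)_l$ is $\Gamma_k^{-1}$ applied to the observations.

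Let $\iota_k=(\ell_k,g_k)-\mathbb E[(\ell_k,g_k)\mid\mathcal F_{k-1}]$. In passing from $k-1$ to $k$, the coefficient vector, padded with zeros, changes by
$$\Gamma_k^{-1}(0,\dots,0,\iota_k).$$
Given $\mathcal F_{k-1}$, we have $\iota_k\sim\mathcal N(0,\Lambda_k/d)$. Here $\Lambda_k^{-1}$ is the last diagonal block of $\Gamma_k^{-1}$, and $\|\Lambda_k\|\le C$.

Let $\Gamma_k^\circ$ be the identity on the value coordinates, and
$$(K(w_i,w_l))_{i,l}\otimes\mathbb I+\mathbb I\otimes\Sigma$$
on the gradient coordinates. After multiplication by $d$, the value–gradient and gradient–gradient covariances of $\mathbf J$ are
$$K(x,y)(x-y)\qquad\text{and}\qquad K(x,y)\big(\mathbb I-(x-y)(x-y)^T\big).$$
Thus $\Gamma_k-\Gamma_k^\circ$ annihilates every vector whose value coordinates vanish and whose gradient components are orthogonal to $w_1,\dots,w_k$. Its rank is at most $2n^2$. Both matrices are at least $c\,\mathbb I$. Hence $\Gamma_k^{-1}-(\Gamma_k^\circ)^{-1}$ has rank at most $2n^2$ and norm at most $C$.

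This difference is $\mathcal F_{k-1}$-measurable, so it maps $(0,\dots,0,\iota_k)$ to a negligible vector. The value component of $\iota_k$ is negligible too. The $(l,k)$ gradient block of $(\Gamma_k^\circ)^{-1}$ is $(T_{kl}T_{kk})[\Sigma]$. Summing the changes proves (i).

The same comparison of last diagonal blocks gives
$$d\operatorname{Cov}(g_k\mid\mathcal F_{k-1})=(\sigma^2+P_k)[\Sigma]+\big(\text{rank}\le2n^2,\ \text{norm}\le C\big).\tag{4}$$
So $\sqrt d\,\xi_j$ is conditionally centered Gaussian, with covariance $\mathbb I$ up to a perturbation of this kind. Part (ii) follows from the moment bounds for Gaussian linear and quadratic forms. ∎

We will use two consequences. If $f$ is $\mathcal F_{i-1}$-measurable and $f'$ is $\mathcal F_{j-1}$-measurable, both with moderate supremum, then
$$\langle f[\Sigma]\xi_i,f'[\Sigma]\xi_j\rangle\approx\mathbf 1_{i=j}\langle f,f'\rangle_\mu .\tag{5}$$
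Since $K(x,y)\|x-y\|\le1$, we also have, however large the iterates are,
$$m_{k-1}(w_k)\approx\sum_{j<k}\sum_{l\le j}K(w_k,w_l)\langle w_k-w_l,\xi_{jl}\rangle.\tag{6}$$

## B Sections 3 and 4: Lower bounds

### B.1 Reduction to the scalar model

Given nested subspaces $V_1\subseteq\dots\subseteq V_n$ with orthogonal projections $\pi_j$, and points $x_k\in V_k$, put
$$\delta_{kj}=\|(\pi_{j+1}-\pi_j)x_k\|.$$

**Lemma B.1.** For every algorithm there are nested subspaces with $w_k\in V_k$ such that, up to a negligible error,
$$-m_{k-1}(w_k)\le\sum_{j<k}\delta_{kj}\|b_j(w_k)\|_\mu .$$

*Proof.* Let $V_j$ be spanned by the $w_l$ with $l\le j$ and the $\xi_{il}$ with $l\le i<j$. It is $\mathcal F_{j-1}$-measurable, so $\pi_j\xi_{jl}\approx0$. For $l\le j$ we have $w_l\in V_j$ and $\xi_{jl}\in V_{j+1}$, and therefore
$$\langle w_k-w_l,(\mathbb I-\pi_j)\xi_{jl}\rangle=\langle(\pi_{j+1}-\pi_j)w_k,\xi_{jl}\rangle .$$
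Equation (6) becomes
$$m_{k-1}(w_k)\approx\sum_{j<k}\big\langle(\pi_{j+1}-\pi_j)w_k,\ b_j(w_k)[\Sigma]\xi_j\big\rangle.\tag{7}$$

Expand $b_j(w_k)[\Sigma]\xi_j=\sum_{l\le j}K(w_k,w_l)\xi_{jl}$ and apply (5). Its norm is at most
$$\|b_j(w_k)\|_\mu+Z\sum_{l\le j}K(w_k,w_l),$$
with $Z$ negligible. Finally, $\delta_{kj}\le\|w_k-w_l\|$ for $l\le j$, so $\delta_{kj}K(w_k,w_l)\le1$. The Cauchy–Schwarz inequality in (7) finishes the proof. ∎

### B.2 Cost against information

Put $\nu=n^{-1/4}$. The next lemma is deterministic.

**Lemma B.2.** Let $x_k\in V_k$ for nested finite-dimensional subspaces. There are functions $S_k(\sigma)\ge0$ such that, for all numbers $|c_j|\le\|b_j(x_k)\|_\mu$,
$$2-\sum_{j<k}\delta_{kj}|c_j|\ \ge\ \tfrac12\bar P_k+\bar S_k+\tfrac12\sum_{j<k}\big(\|b_j(x_k)\|_\mu^2-c_j^2\big).\tag{8}$$
For every $\sigma$ they satisfy
$$S_k\ge\frac18\sum_{j<k}b_j(x_k)^4,\qquad S_k\ge\frac{4(1-2\nu)}{I+39/\nu}.\tag{9}$$

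*Proof.* Fix $k$ and put
$$t_j=e^{-\operatorname{dist}(x_k,V_j)^2},\qquad r_j=\sum_{l\le j}b_l(x_k)^2,\qquad r_*=r_{k-1}=1-P_k.$$

**Step 1: information.** For $j<k$, let $X_j=\sqrt{t_j}\,\mathbf G(\pi_jx_k)$. It has variance $t_j$. By (3), $\mathbb E[X_jz_l]=b_l(x_k)$ for $l\le j$. Hence $\operatorname{Var}(\Pi_jX_j)=t_j-r_{j-1}$, and Cauchy–Schwarz gives
$$b_j(x_k)^2=\frac{\mathbb E[\Pi_jX_j\cdot\Pi_j\mathbf G(x_j)]^2}{\sigma^2+P_j}\le(t_j-r_{j-1})\frac{P_j}{\sigma^2+P_j}.$$
Since the $t_j$ are positive and nondecreasing, induction gives $r_j<t_j$. It also follows that
$$\frac{t_j-r_{j-1}}{t_j-r_j}\le1+\frac{P_j}{\sigma^2}.$$
Define $t(r)=t_j$ on $(r_{j-1},r_j]$ and $t(r)=1$ on $(r_*,1]$. Then $r\le t(r)\le1$ and
$$\int_0^{r_*}\frac{dr}{t(r)-r}\le I.\tag{10}$$

**Step 2: cost.** Define
$$S_k=\frac12\int_0^1\Big(\frac1{\sqrt r}-\frac1{\sqrt{t(r)}}\Big)dr=1-\frac{P_k}2-\frac12\sum_{j<k}\frac{b_j(x_k)^2}{\sqrt{t_j}} .$$
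Since $\delta_{kj}^2=\log(t_{j+1}/t_j)$, we have
$$\sum_{j<k}\sqrt{t_j}\,\delta_{kj}^2\le\int_0^1t^{-1/2}dt=2.$$
Now sum the inequalities $2\delta_{kj}|c_j|\le\sqrt{t_j}\,\delta_{kj}^2+c_j^2/\sqrt{t_j}$ and use $t_j\le1$. This proves (8).

**Step 3: comparison.** The inequality $1-\sqrt y\ge(1-y)/2$ gives
$$S_k\ge\int_0^1\frac{t(r)-r}{4t(r)\sqrt r}\,dr\ge\frac18\Big(P_k^2+\sum_{j<k}b_j(x_k)^4\Big).$$
Apply Cauchy–Schwarz on $[n^{-2},r_*]$ to this integrand and to
$$\frac{t(r)}{r(t(r)-r)}=\frac1r+\frac1{t(r)-r}.$$
Their product is $r^{-3/2}/4$. By (10),
$$2\big(r_*^{1/4}-n^{-1/2}\big)\le\sqrt{S_k(I+2\log n)},$$
which is also trivially true when $r_*<n^{-2}$.

Since $r_*^{1/4}\ge1-P_k\ge1-\sqrt{8S_k}$, we obtain
$$4(1-\nu^2)^2\le S_k\big(\sqrt{I+2\log n}+6\big)^2\le S_k(1+\nu)(I+2\log n+36/\nu).$$
The bound $2\log n\le3/\nu$ gives (9). ∎

**Proof of Theorem 3.1(a).** We have $\mathbb E\mathbf J(w_k)=\mathbb E\,m_{k-1}(w_k)$. Lemmas B.1 and B.2 give
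$$\mathbb E\mathbf J(w_k)+2\ge\mathbb E\big[\tfrac12\bar P_k+\bar S_k\big]-C/n,$$
which proves the first claim. Put
$$\eta=\frac{\sigma(I+39/\nu)}{\sqrt{8n}},\qquad \Delta=\frac12\sum_k\Big(P_k-\sigma^2\log\big(1+P_k/\sigma^2\big)\Big)\ge0 .$$
Then
$$\sum_k\frac{P_k}2=\Delta+\sigma\sqrt{2n}\,\eta-O(n^{1/4}),\qquad\sum_kS_k\ge(1-2\nu)\frac{\sigma\sqrt{2n}}\eta.$$
Since $\eta+1/\eta=2+(\eta-1)^2/\eta$, we conclude that
$$R_n\ge s_1\sqrt{8n}+\mathbb E\bar\Delta+c\sqrt n\;\mathbb E\!\int\frac{(\eta-1)^2}\eta\,d\mu-Cn^{1/4}.\tag{11}$$
∎

### B.3 Proof of Theorem 4.1

By (11),
$$\mathbb E\bar\Delta\le C\varepsilon\sqrt n,\qquad\mathbb E\int\frac{(\eta-1)^2}\eta\,d\mu\le C\varepsilon.$$
In particular $\mathbb E\bar\eta\le C$. Cauchy–Schwarz then gives $\mathbb E\int|\eta-1|\,d\mu\le C\sqrt\varepsilon$.

**(a)** By (4), $H_k$ differs from $\frac{P_k}{\sigma^2+P_k}[\Sigma]$ by $O(n^2)$ in trace norm. For $y\ge0$,
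$$0\le\log(1+y)-\frac y{1+y}\le y-\log(1+y).$$
Taking $y=P_k/\sigma^2$ and summing gives
$$\frac1{\sqrt{8n}}\sum_k\frac{P_k}{\sigma^2+P_k}=\frac\eta\sigma+O\Big(\frac\Delta{\sqrt n}+\nu\Big).$$
The preceding bounds prove (a).

**(b)** Constants may now depend on $L$. Let $\varphi_j$ and $\varphi$ be the $L^2(\mu)$-normalizations of $f_j\sqrt{\sigma^2+P_j}$ and $\sigma f$. Then
$$w_k=\sum_{j<k}h'_{kj}\,\varphi_j[\Sigma]\xi_j,\qquad|h'_{kj}|\le Cn.$$

In the proof of Lemma B.1, add $\varphi_j[\Sigma]\xi_j$ to the generators of $V_{j+1}$ and all later spaces. Equation (7) still holds. Lemma A.1(ii) gives
$$(\pi_{j+1}-\pi_j)w_k\approx h'_{kj}\,\varphi_j[\Sigma]\xi_j.$$
By (5), the conclusion of Lemma B.1 therefore holds with $\|b_j(w_k)\|_\mu$ replaced by $|c_j|$, where $c_j=\langle\varphi_j,b_j(w_k)\rangle_\mu$.

Put $B_k=\sum_{j<k}\|b_j(w_k)-c_j\varphi_j\|_\mu^2$. By (8) and $R_n\le C\sqrt n$, some deterministic $k$ satisfies
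$$\mathbb E[\bar P_k+\bar S_k+B_k]\le C/\sqrt n .$$
Fix this $k$. We have
$$\sum_jb_j(w_k)^2=1-P_k,\qquad\sum_jc_j^2=1-\bar P_k-B_k,$$
$$\Big\|\sum_j\big(b_j(w_k)^2-c_j^2\varphi_j^2\big)\Big\|_{L^1(\mu)}\le2\sqrt{B_k},\qquad\|\varphi_j^2-\varphi^2\|_{L^1(\mu)}\le C\big(\bar P_j+\|f_j-f\|_\infty\big).$$
Together these give
$$\|\varphi^2-1\|_{L^1(\mu)}\le C\Big(\bar P_k+\sqrt{B_k}+\max_j\|f_j-f\|_\infty+\sum_jc_j^2\bar P_j\Big).$$
By (9) and Jensen's inequality, $\sum_jc_j^4\le8\bar S_k$. Since $P_j\le1$, also $\sum_j\bar P_j^2\le C\bar\Delta$. Cauchy–Schwarz bounds the expectation of the last sum by $C\sqrt\varepsilon$. Taking expectations proves (b). ∎

### B.4 Proof of Theorem 4.2

Now take $V_k=\operatorname{span}(g_1,\dots,g_{k-1})$, which contains $w_1,\dots,w_k$. Differentiating Lemma A.1(i) shows that all $g_k$, and hence all $w_k$, have moderate norms. It also shows that
$$\hat g_k\in\sum_{l<k}K(w_k,w_l)u_l+V_k.$$

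Put $v_k=\sum_{j<k}b_j(w_k)[\Sigma]\xi_j$. There is thus a vector $g_k'\in g_k+V_k$ with
$$g_k'\approx v_k+(g_k-\hat g_k)=\sum_{j\le k}(T^{-1})_{kj}[\Sigma]\xi_j .$$
Expand each $b_j(w_k)$ in terms of the $T_{jl}$ and use (5). This gives
$$\langle g'_k,g'_l\rangle\approx K(w_k,w_l)+s_2^2\mathbf 1_{k=l},\qquad\langle g'_l,v_k\rangle\approx K(w_k,w_l)\quad(l<k).$$

The sequences $(g_j)$ and $(g_j')$ have the same Gram–Schmidt orthonormalization $(o_j)$. The Gram matrix of the $g'_j$ has spectrum in $[c,Cn]$ outside an event whose indicator is negligible. Stability of the inverse Cholesky factor therefore gives
$$\langle o_j,v_k\rangle\approx b_j(w_k)\big|_{\sigma=s_2}\qquad(j<k).$$

For $l\le j$, Lemma A.1(ii) gives $\langle w_l,\xi_{jl}\rangle\approx0$. So (6) yields
$$m_{k-1}(w_k)\approx\langle w_k,v_k\rangle\approx\sum_{j<k}\langle w_k,o_j\rangle\,b_j(w_k)\big|_{\sigma=s_2}.$$
Since $|\langle w_k,o_j\rangle|=\delta_{kj}$, the conclusion of Lemma B.1 holds with $\mu$ replaced by the point mass at $s_2$. The proof of Theorem 3.1(a) applies to that measure. ∎

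## C Section 5: Upper bounds

### C.1 Proof of Lemma 5.2

By (5), $\langle w_k,w_l\rangle\approx\langle x_k,x_l\rangle$. Hence the Cholesky factors of the scalar models at $(w_k)$ and at $(x_k)$ differ negligibly, uniformly in $\sigma$.

For $l\le j<k$, (5) also gives $\langle w_k-w_l,\xi_{jl}\rangle\approx-\langle x_k^{(j)},T_{jl}\rangle_\mu$. Inserting this in (6),
$$m_{k-1}(w_k)\approx-\sum_{j<k}\langle x_k^{(j)},b_j(w_k)\rangle_\mu\approx\mathcal E(x_k)-2 .\qquad∎$$

From here on, the scalar model is evaluated at the design points.

### C.2 Recursions along the base path

By (3),
$$1-Q_{k+1}=e^{-\alpha_k^2}(1-Q_k+b_k^2),\tag{12}$$
$$2-\mathcal E(p_{k+1})=e^{-\alpha_k^2/2}\big(2-\mathcal E(p_k)+\langle a_k,b_k\rangle_\mu\big).$$
Put $\Phi_k=\mathcal E(p_k)-\bar Q_k/2$. If $\alpha_k\le2$ and $\|b_k\|_\mu\le C\alpha_k$, expanding the exponentials in these two identities gives
$$\Phi_{k+1}=e^{-\alpha_k^2/2}\Phi_k+\tfrac14\alpha_k^2\bar Q_k+\tfrac12\|a_k-b_k\|_\mu^2+O(\alpha_k^4).\tag{13}$$

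Suppose $x_k=p_k$ and $a_k$ is a constant $\alpha\in[0,2]$. Then $b_k=Q_k/\sqrt{\sigma^2+Q_k}$ and $Q_{k+1}=\Psi(Q_k)$, where
$$\Psi(Q)=1-e^{-\alpha^2}\Big(1-\frac{\sigma^2Q}{\sigma^2+Q}\Big).$$
We have $\Psi(\sigma\alpha)=\sigma\alpha+O(\alpha^3)$ and
$$\Psi(Q)-\Psi(Q')=\frac{e^{-\alpha^2}\sigma^4(Q-Q')}{(\sigma^2+Q)(\sigma^2+Q')}.$$
Consequently,
$$|Q_{k+1}-\sigma\alpha|\le(1-c\alpha)|Q_k-\sigma\alpha|+C\alpha^3.\tag{14}$$

**Proof of Proposition 5.3.** Here $x_k=p_k$ and $a_k=\sqrt{2/k}$. Since $a_{k+1}-a_k=O(k^{-3/2})$, induction in (14) gives $Q_k=\sigma a_k+O(1/k)$. Thus $b_k=a_k+O(1/k)$, and (13) reads
$$\Phi_{k+1}=e^{-1/k}\Phi_k+\frac{s_1}{\sqrt2}k^{-3/2}+O(k^{-2}).$$
Using $\prod_{j<i<k}e^{-1/i}=(j/k)(1+O(1/j))$, we obtain
$$\Phi_k=s_1\sqrt{2/k}+O\big(\log(k+1)/k\big).$$
Add $\bar Q_k/2=s_1/\sqrt{2k}+O(1/k)$ and apply Lemma 5.2. ∎

### C.3 The active steps

Consider Definition 5.4. In the warmup, $Q_{n_1+1}=\sigma^2/(\sigma^2+n_1)$. By (14), $Q_k=O(n^{-1/8})$ for $n_1<k\le3n_1+1$, and
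$$Q_k=\sigma n^{-1/8}+O(n^{-1/4})\qquad(2n_1\le k\le3n_1+1).\tag{15}$$
Thus $b_k=a_k+O(n^{-1/4})$ for $2n_1\le k\le3n_1$. Also $\mathcal E(p_k)\le2$ for $k\le3n_1+1$, because $a_j,b_j\ge0$ during the warmup.

Write $\tilde O$ for $O$ up to a fixed power of $\lambda$, and $\|X\|_2$ for the $L^2$ norm of a scalar random variable. All estimates are uniform in $\sigma$. Put
$$e_k=\Pi_k\mathbf G(p_k),\qquad e_k'=\Pi_k\mathbf G(x_k),\qquad\tilde e_k=\frac1{W_k}\sum_{l=k-W_k}^{k-1}e_l .$$

**Lemma C.1.** Every active step is well defined and satisfies
$$|Q_k/(\sigma q_k)-1|\le1/\lambda,\tag{16}$$
$$\|\tilde e_k\|_2\le\lambda^{-2}\sqrt{q_k},\tag{17}$$
$$P_k=\lambda^2Q_k\big(1+O(\lambda^{-2})\big),\qquad b_k=\frac{\lambda Q_k}\sigma\big(1+O(\lambda^{-2})\big),\tag{18}$$
$$\alpha_k=\lambda q_k\big(1+O(1/\lambda)\big),\qquad q_{k+1}=q_k\big(1-\gamma\alpha_k^2(1+\tilde O(q_k))\big).\tag{19}$$

*Proof.* By (15), inequality (16) holds at the first active step. Assume (16) at step $k$, and all the claims at earlier active steps.

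Write $q=q_k$ and $m=k-W_k$. We have $q\le2n^{-1/8}$. Hence any term $\tilde O(\sqrt q)$ is smaller than any fixed negative power of $\lambda$ when $n$ is large.

**Step 1: the window is short.** By (19), each earlier active step increased $q_l^{-2}$ by
$$2\gamma\lambda^2\big(1+O(1/\lambda)\big)\le3\lambda^4.\tag{20}$$
So $q^{-2}\le4\lambda^4k$ and $W_k\le2\lambda^9\sqrt k+1\le k/3$. In particular $m>2n_1$, and (2) is well defined.

Equations (20) and (15) give $q_l=q(1+\tilde O(q))$ for $m\le l\le k$. They also give $\alpha_l\le2\lambda q$ for $m\le l<k$. Thus the points $p_m,\dots,p_k,x_k$ have pairwise squared distances $\tilde O(q)$.

Second derivatives of $\mathbf G$ in unit directions have variance $3$. The remainder of its first-order Taylor expansion at $p_m$ therefore has $L^2$ norm at most $\|x-p_m\|^2$ at the point $x$. The affine part respects the affine combination in (2), so
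$$\mathbf G(x_k)=\lambda\mathbf G(p_k)-\frac{\lambda-1}{W_k}\sum_{l=m}^{k-1}\mathbf G(p_l)+\rho_k,\qquad\|\rho_k\|_2=\tilde O(q).\tag{21}$$
Applying $\Pi_k$ gives
$$e_k'=\lambda e_k-(\lambda-1)\Pi_k\tilde e_k+\Pi_k\rho_k.\tag{22}$$

**Step 2: errors average out.** For warmup steps, $e_l=e_l'$. For active $l<k$, (22) gives
$$e_l=\lambda^{-1}e_l'+(1-\lambda^{-1})\Pi_l\tilde e_l-\lambda^{-1}\Pi_l\rho_l.$$
Moreover,
$$e_l'=\sqrt{\sigma^2+P_l}\,z_l-\sigma\zeta_l,$$
and each of the sequences $(z_l)$ and $(\zeta_l)$ is orthonormal. The window average of the $e'_l$, with any multipliers in $[0,1]$, therefore has norm at most $C/\sqrt{W_k}$. Using (17) at the earlier steps,
$$\|\tilde e_k\|_2\le\sqrt q\,\Big(C\lambda^{-7/2}+(1-\lambda^{-1})\lambda^{-2}+\tilde O(\sqrt q)\Big)\le\lambda^{-2}\sqrt q .$$
This is (17).

**Step 3: the step.** By (16), (17) and (22),
$$\|e_k'-\lambda e_k\|_2=O(\lambda^{-2})\,\|\lambda e_k\|_2.$$
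Since $P_k=\|e_k'\|_2^2$ and $b_k=\mathbb E[e_ke_k']/\sqrt{\sigma^2+P_k}$, this proves (18) and the first part of (19).

By (12),
$$Q_{k+1}-Q_k=\alpha_k^2(1-Q_k)-b_k^2+O(\alpha_k^4).\tag{23}$$
The choice of $a_k$ in (2) gives
$$\|b_k\|_\mu^2=\alpha_k^2\big(1-(1-\gamma)\bar Q_k+\tilde O(q^2)\big).$$
Integrating (23) against $\mu$ proves the second part of (19).

**Step 4: $Q_k$ stays proportional to $\sigma$.** Let $y_k=Q_k/(\sigma q_k)-1$. Since $\int\sigma y_k\,d\mu=0$,
$$|\bar y_k|=\Big|\int(1-\sigma/\sigma_+)\,y_k\,d\mu\Big|\le\frac{1-\sigma_-/\sigma_+}\lambda .$$
By (18),
$$b_k^2=\lambda^2q^2\big(1+2y_k+O(\lambda^{-2})\big),\qquad\alpha_k^2=\lambda^2q^2\big(1+2\bar y_k+O(\lambda^{-2})\big).$$
Put $\chi=2\lambda^2q/\sigma<1$. Equations (23) and (19) give
$$y_{k+1}=(1-\chi)y_k+\chi\big(\bar y_k+O(\lambda^{-2})\big).$$
For large $n$, this is a convex combination of two numbers in $[-1/\lambda,1/\lambda]$. Hence (16) holds at $k+1$. ∎

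The next lemma shows that the extrapolated evaluations pay essentially only the term $P_k/2$ from the lower bound.

**Lemma C.2.** For an active step $k$, with $m=k-W_k$,
$$\mathcal E(x_k)\le\max\{\mathcal E(p_m),0\}+\tfrac12\bar P_k+O(q_k).$$

*Proof.* Write $q=q_k$. Write (2) as $x_k=\sum_{l=m}^k\omega_lp_l$, so that $\sum_l|\omega_l|\le2\lambda$. For $m\le j<k$,
$$x_k^{(j)}=a_j\sum_{l>j}\omega_l.$$
If $l>j$, then (3) gives $b_j(p_l)=b_j(1+\tilde O(q))=a_j+\tilde O(q^2)$, and $\mathbb E[e_lz_j]=0$. If $l\le j$, then $b_j(p_l)=\mathbb E[e_lz_j]$. By (21),
$$b_j(x_k)-x_k^{(j)}=\mathbb E\big[(\rho_k-(\lambda-1)\tilde e_k)z_j\big]+\tilde O(q^2).$$
Bessel's inequality and (17) now give
$$\sum_{j=m}^{k-1}\|b_j(x_k)-x_k^{(j)}\|_\mu^2=O(q).$$

Let $D=\|x_k-p_m\|^2=\sum_{j\ge m}\|x_k^{(j)}\|_\mu^2=\tilde O(q)$. For $j<m$, we have $x_k^{(j)}=a_j$ and $b_j(x_k)=e^{-D/2}b_j(p_m)$. Therefore
$$\sum_{j=m}^{k-1}b_j(x_k)^2\ge1-P_k-e^{-D}.$$
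Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to the terms with $j\ge m$. This yields
$$2-\mathcal E(x_k)\ge e^{-D/2}\big(2-\mathcal E(p_m)\big)+\tfrac12\big(D+1-e^{-D}-\bar P_k\big)-O(q).$$
Finally, $2e^{-D/2}+\frac12(D+1-e^{-D})\ge2-D^2/4$, and $D^2=O(q)$. ∎

### C.4 Proof of Theorem 3.1(b)

**Length of the phases.** By (20), descent and cooldown each take $O(n/\lambda^2)$ steps, so the rest phase is reached. By (19), an active step increases $1/q_k$ by $\gamma\lambda^2q_k(1+O(1/\lambda))$. Hence
$$\sum_{\rm descent}\lambda^2q_k\le\frac4{q_*}\big(1+O(1/\lambda)\big),\qquad\sum_{\rm cooldown}\lambda^2q_k=O\Big(\frac1{\lambda q_*}\Big).\tag{24}$$
Summing the changes of $\log q_k$ gives $\sum_{\rm active}\alpha_k^2=O(\log n)$, and so $\sum_{\rm active}q_k^2=O(1)$.

**Cost of the base path.** For active steps, (13) becomes
$$\Phi_{k+1}=e^{-\alpha_k^2/2}\Phi_k+\alpha_k^2\bar Q_k\big(\tfrac14+\tilde O(q_k)\big).$$
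Put $Z_k=\Phi_k-(1+1/\lambda)\bar Q_k$. During descent, (19) with $\gamma=1/4$ gives
$$Z_{k+1}=e^{-\alpha_k^2/2}Z_k+\alpha_k^2\bar Q_k\Big(-\frac1{4\lambda}+\tilde O(q_k)\Big)\le e^{-\alpha_k^2/2}Z_k .$$
At the first active step $k_0$ we have $Z_{k_0}\le2$. By (19),
$$\exp\Big(-\tfrac12\sum_{l=k_0}^{k-1}\alpha_l^2\Big)\le C(q_k/q_{k_0})^2.$$
Thus, throughout descent and at the first cooldown step,
$$\Phi_k\le(1+1/\lambda)s_1q_k+Cn^{1/4}q_k^2 .$$

During cooldown, the positive part of $\Phi_k$ grows in total by at most $\sum\alpha_k^2\bar Q_k=O(q_*/\lambda^2)$. At the end of cooldown, $\bar Q_k=O(q_*/\lambda)$. Every step of the rest phase therefore has
$$\mathcal E(x_k)\le s_1q_*\big(1+O(1/\lambda)\big).\tag{25}$$

**Cost of the active steps.** The same bounds, together with $\mathcal E(p_m)\le2$ in the warmup, show that every active step satisfies
$$\mathcal E(p_{k-W_k})\le C\big(q_k+q_*+n^{1/4}q_k^2\big).$$
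These terms sum to $O(\sqrt n/\lambda^2)$. By Lemma C.2, (18) and (24),
$$\sum_{\rm active}\mathcal E(x_k)\le\frac{2s_1}{q_*}+O(\sqrt n/\lambda).$$

**Total.** The warmup contributes at most $6n_1$. With (25) and Lemma 5.2,
$$R_n\le\frac{2s_1}{q_*}+ns_1q_*+O(\sqrt n/\lambda)=s_1\sqrt{8n}+O(\sqrt n/\log n).\qquad∎$$

**The form of the steps.** It remains to verify the descriptions of this algorithm in Sections 4 and 5. Whenever $a_j\ne0$, the warmup estimates, (16) and (18) give
$$a_j/\alpha_j=1+O(1/\lambda),\qquad P_j=\tilde O(n^{-1/8}).$$
By Section C.1, the value of $P_j$ at the actual iterates differs negligibly from its design value. Each $x_k^{(j)}$ is a scalar multiple of $a_j$.

The algorithm therefore has the form in Theorem 4.1(b), with
$$f_j=\frac{a_j}{\alpha_j\sqrt{\sigma^2+P_j}},\qquad f=\frac1\sigma,\qquad\varepsilon=O(1/\lambda),$$
where we take $f_j=f$ if $a_j=0$. Finally, (19) and (20) give $\alpha_k=\sqrt{2/k}\,(1+O(1/\lambda))$ for descent steps with $k\ge n^{1/3}$.
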